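\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\FA}{{\sf FA}}
\newcommand{\MD}{{\sf MD}}
\newcommand{\Bern}{\textsf{Bern}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Optimal Beliefs in Star Networks: \\ A Short Proof via a Pivotal Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a star network in which $N$ selfish agents each report one bit about a binary hypothesis to a fusion agent, and every agent acts on a belief that may differ from the true prior. Seo, Raman, and Varshney showed that one suitably chosen belief, held by all agents, attains the best risk exponent available to any decision rules, namely the largest Chernoff information of a single local decision. Their proof rests on a theorem of Tsitsiklis, which in turn rests on a large-deviation lower bound and a uniform variance estimate.

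We give a short, self-contained proof. For the converse, we tilt the distribution of the observations until the final decision is a fair coin, and then resample one agent. No limit theorem, concentration inequality, derivative, or moment estimate is used. The argument needs no assumption on tails, and it determines the optimal risk for every $N$ up to a factor of order $N$.
\end{abstract}

\section{Introduction} \label{sec:intro}
Consider an editor who collects votes from many referees, reads the manuscript, and then decides. Suppose that replacing one referee by an equally qualified substitute would turn acceptance into rejection. Then one of the two verdicts is wrong, and we know this without knowing whether the manuscript is sound. Under either hypothesis, therefore, such a reversal is no more likely than an error. We will see that this observation is enough to show how fast the editor's risk can decay with the number of referees.

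The setting is the star network of Seo, Raman, and Varshney \cite{SeoRV}. Each of $N$ local agents sees a private signal and makes the binary decision that would be Bayes optimal if its \emph{belief} were the true prior. A fusion agent combines these decisions with a signal of its own, assuming that everyone shares its belief. The main asymptotic result \cite[Thm.~2]{SeoRV} says that, for sub-Gaussian signals, some common belief gives the fusion agent the same risk exponent as the best fully cooperative design, and it identifies this exponent as a maximum of Chernoff informations.

Our contribution is a simpler proof of that theorem, restated below as Thm.~\ref{thm:main}. Its difficult half is the converse, which must hold uniformly over $N$ local rules that may all differ and may change with $N$. We obtain the converse from a single inequality, Lem.~\ref{lem:pivot}, whose ingredients are the intermediate value theorem, the union bound, and the inequality of arithmetic and geometric means (AM--GM). The fusion agent's own signal is one more coordinate in that inequality and needs no separate analysis. For completeness, we also derive the other theorem of \cite{SeoRV}, a balance condition on optimal beliefs for finite $N$. That derivation is the classical person-by-person argument \cite{TenneyS1981, Tsitsiklis1993a}, and Thm.~\ref{thm:main} does not depend on it.

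The closest earlier work is that of Tsitsiklis \cite{Tsitsiklis1988}, who proved that identical local rules are asymptotically optimal in a cooperative network; this is the result that \cite{SeoRV} invokes. His converse uses the bound of Shannon, Gallager, and Berlekamp \cite{ShannonGB1967}, together with a uniform bound on the variance of the log-likelihood ratio under tilted distributions. Tay \cite{Tay2012} uses similar second-moment estimates for networks with feedback, and Sanjari \emph{et al.} \cite{SanjariSGY2025} reach the optimality of identical rules through exchangeability and de Finetti's theorem. Chen and Papamarcou \cite{ChenP1993, PapamarcouC1993} showed by large-deviation techniques that mutual absolute continuity suffices in the cooperative problem, and even that identical quantizers lose only a constant factor in Bayes error. Thus the absence of moment conditions is not new, and their comparison is sharper than ours. What we offer is the brevity of the route. Short proofs of Cram\'er's theorem that avoid the law of large numbers are also known \cite{CerfP2011, GerchinovitzMS2020}, but they treat i.i.d.\ samples from one fixed law and do not directly give the uniformity needed here.

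The individual ideas we use are borrowed. The upper bound is Chernoff's \cite{Chernoff1952}, and the tilted distributions are those of \cite{ShannonGB1967}. Replacing coordinates one at a time is the hybrid argument of cryptography \cite{GoldwasserM1984}, and here it amounts to the Efron--Stein inequality \cite{EfronS1981, Steele1986} for an indicator function. Studying a one-parameter family of product measures through pivotal coordinates is familiar from percolation \cite{Russo1981}. That likelihood ratio quantizers maximize the Chernoff information is also known \cite{Tsitsiklis1988, Tsitsiklis1993b}, though we prove it again. We are not aware of an earlier use of resampling to prove a Chernoff converse as in Lem.~\ref{lem:pivot}.

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:finite} studies pivotal agents for finite $N$ and proves the key inequality. Sec.~\ref{sec:asymp} deduces the main theorem, and Sec.~\ref{sec:discussion} compares the proof with the standard one.

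\section{Problem Description and Preliminary} \label{sec:model}
\subsection{Model}
The hypothesis $H \in \{0,1\}$ has prior $\pi_0 \triangleq \mathbb{P}[H=0] \in (0,1)$, and $\bar{\pi}_0 \triangleq 1-\pi_0$. Given $H=h$, the signals $Y_0, \ldots, Y_N$ are i.i.d.\ with density $f_h$. As in \cite{SeoRV}, the two laws are distinct and mutually absolutely continuous. After discarding a null set, we may therefore take $f_0$ and $f_1$ to be positive on the whole signal space, and we write $\ell \triangleq f_1/f_0$. Nothing else is assumed about the signals.

A \emph{local rule} is a measurable function $\varphi$ with values in $[0,1]$. An agent $i \ge 1$ that uses it announces $\wh{H}_i=1$ with probability $\varphi(Y_i)$ and $\wh{H}_i=0$ otherwise, randomizing independently of the other agents. Given $H=h$, its decision has law $\Bern(t_h(\varphi))$, where
\begin{align*}
	t_h(\varphi) \triangleq \int \varphi f_h .
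\end{align*}
Since the densities are positive,
\begin{align}
	\text{either } t_0, t_1 \in (0,1) \quad \text{or} \quad t_0=t_1 \in \{0,1\}. \label{eq:support}
\end{align}
A \emph{system} consists of $N$ arbitrary local rules and an arbitrary fusion rule, by which agent $0$ computes $\wh{H}_0$ from
\begin{align*}
	X \triangleq (Y_0, \wh{H}_1, \ldots, \wh{H}_N).
\end{align*}
With costs $c_\FA, c_\MD>0$, its true Bayes risk is
\begin{align*}
	R_0^{(N)} \triangleq c_\FA \pi_0 P_\FA + c_\MD \bar{\pi}_0 P_\MD,
\end{align*}
where $P_\FA \triangleq \mathbb{P}[\wh{H}_0=1 | H=0]$ and $P_\MD \triangleq \mathbb{P}[\wh{H}_0=0 | H=1]$.

Selfish agents form a special class of systems. A belief $q \in (0,1)$ determines a threshold and a likelihood ratio test (LRT),
\begin{align*}
	\lambda(q) \triangleq \frac{c_\FA q}{c_\MD (1-q)}, \qquad \varphi_q \triangleq \mathbf{1}\{\ell > \lambda(q)\}.
\end{align*}
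Note that $\lambda$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. A local agent with belief $q_i$ uses $\varphi_{q_i}$. A fusion agent with belief $q_0$ declares $\wh{H}_0=1$ exactly when
\begin{align}
	\ell(Y_0) \prod_{i=1}^N \frac{p_{q_0}(\wh{H}_i|1)}{p_{q_0}(\wh{H}_i|0)} > \lambda(q_0), \label{eq:fusion}
\end{align}
where $p_q(\cdot|h)$ is the mass function of $\Bern(t_h(\varphi_q))$ and $0/0$ is read as $1$. This is the LRT with belief update of \cite[Sec.~III-A]{SeoRV}, with the update factors moved to the left side. Ties are resolved in favor of $0$ for definiteness; the proof of Thm.~\ref{thm:main} is the same under any other fixed convention.

\subsection{Two Elementary Inequalities}
For densities $g_0, g_1$, weights $w_0, w_1>0$, and a measurable $\varphi$ with values in $[0,1]$, comparing integrands gives
\begin{align}
	w_0 \int \varphi g_0 + w_1 \int (1-\varphi) g_1 \ge \int \min\{w_0 g_0, w_1 g_1\}. \label{eq:bayes}
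\end{align}
Equality holds if and only if, almost everywhere, $\varphi=1$ where $w_1 g_1 > w_0 g_0$ and $\varphi=0$ where $w_1 g_1 < w_0 g_0$. In other words, the minimizers of the left side are the LRTs with threshold $w_0/w_1$.

For $x,y \ge 0$ and $s \in [0,1]$,
\begin{align}
	\min\{x,y\} \le x^{1-s} y^s \le (1-s)x + sy, \label{eq:amgm}
\end{align}
the second inequality being AM--GM.

\subsection{Definition and Notation}
Integrals over discrete sets are sums, and logarithms are natural. For densities with a common support and $s \in [0,1]$, let
\begin{align*}
	Z_s(g_0,g_1) \triangleq \int g_0^{1-s} g_1^s .
\end{align*}
It lies in $(0,1]$ by \eqref{eq:amgm} and is multiplicative over independent coordinates. The Chernoff information is $C(g_0,g_1) \triangleq -\log \min_{s \in [0,1]} Z_s(g_0,g_1)$. For a local rule with $t_h = t_h(\varphi)$, we abbreviate $Z_s(\Bern(t_0), \Bern(t_1))$ to
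\begin{align*}
	Z_s(\varphi) = t_0^{1-s} t_1^s + (1-t_0)^{1-s} (1-t_1)^s .
\end{align*}
Finally, define
\begin{align*}
	\rho \triangleq \inf_{\varphi,\, s \in [0,1]} Z_s(\varphi), \qquad \tau \triangleq \int \min\{f_0,f_1\} > 0,
\end{align*}
where $\varphi$ ranges over all local rules. By \eqref{eq:amgm}, the two terms of $Z_s(\varphi)$ are at least $\int \varphi \min\{f_0,f_1\}$ and $\int (1-\varphi) \min\{f_0,f_1\}$, respectively, and $f_0^{1-s} f_1^s \ge \min\{f_0,f_1\}$. Hence
\begin{align}
	Z_s(\varphi) \ge \rho \ge \tau \quad \text{and} \quad Z_s(f_0,f_1) \ge \tau. \label{eq:floor}
\end{align}

\section{Pivotal Agents for Finite $N$} \label{sec:finite}
\subsection{Optimal Beliefs}
Call an agent \emph{pivotal} when changing its input alone changes the final decision. Fix the beliefs and a local agent $j$. Let $p_\FA(b)$ and $p_\MD(b)$ be the two error probabilities of the fusion agent when $\wh{H}_j$ is set to $b$, and put
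\begin{align*}
	\Delta_\FA \triangleq p_\FA(1) - p_\FA(0), \quad \Delta_\MD \triangleq p_\MD(0) - p_\MD(1).
\end{align*}
These turn out to be the probabilities that $j$ is pivotal under $H=0$ and $H=1$. The balance condition of \cite{SeoRV} thus says that the best belief for agent $j$ is the posterior probability of $H=0$ given that $j$ is pivotal.

\begin{thm}[{cf.\ \cite[Thm.~1]{SeoRV}}] \label{thm:finite}
Suppose the beliefs $(q_0, \ldots, q_N)$ minimize $R_0^{(N)}$, and let $j \ge 1$ have $\Delta_\MD \ne 0$. Then
\begin{align}
	\frac{\tilde{q}}{1-\tilde{q}} = \frac{\pi_0}{\bar{\pi}_0} \cdot \frac{\Delta_\FA}{\Delta_\MD} \label{eq:balance}
\end{align}
defines a belief $\tilde{q} \in (0,1)$, and $\ell(Y_j)$ lies strictly between $\lambda(q_j)$ and $\lambda(\tilde{q})$ with probability zero. In particular, $q_j = \tilde{q}$ if every nonempty open interval with endpoint $\lambda(q_j)$ contains $\ell(Y_j)$ with positive probability.
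\end{thm}
\begin{IEEEproof}
Up to a constant, the risk as a function of the $j$-th rule is the left side of \eqref{eq:bayes}. App.~\ref{app:finite} identifies the weights.
\end{IEEEproof}

The two provisos are implicit in \cite{SeoRV}, where the derivation divides by $\Delta_\MD$ and by the density at the threshold. Both hold for additive Gaussian noise.

\subsection{A Lower Bound by Resampling}
We now turn to arbitrary decision rules. The next lemma is the whole of the converse. One should think of $A$ as the set of inputs on which the fusion agent declares $1$.

\begin{lem} \label{lem:pivot}
For $h \in \{0,1\}$, let $P_h$ have the product density $g_h(x) = \prod_{i=0}^N g_{i,h}(x_i)$, where every $g_{i,h}$ is a positive density. Write $z_i(s) \triangleq Z_s(g_{i,0}, g_{i,1})$. For every event $A$, there are $s \in [0,1]$ and $j \in \{0, \ldots, N\}$ such that
\begin{align}
	\max\{P_0(A), P_1(A^c)\} \ge \frac{z_j(s)}{4(N+1)} \prod_{i=0}^N z_i(s). \label{eq:pivot}
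\end{align}
\end{lem}
\begin{IEEEproof}
Let $\epsilon$ be the left side. As the right side is at most $1/4$, we may assume $\epsilon < 1/2$.

\emph{Make the decision a fair coin.} Let $P_s$ be the product measure whose $i$-th factor has density $g_{i,0}^{1-s} g_{i,1}^s / z_i(s)$. Then
\begin{align*}
	P_s(A) = \frac{\int_A g_0^{1-s} g_1^s}{\int g_0^{1-s} g_1^s}
\end{align*}
is continuous on $[0,1]$, because the integrand is continuous in $s$ and bounded by $g_0+g_1$. Since $P_0(A) < 1/2 < P_1(A)$, we can fix $s$ with $P_s(A) = 1/2$.

\emph{Find a pivotal coordinate.} Draw $U$ and $V$ independently from $P_s$, and pass from one to the other through
\begin{align*}
	W^{(k)} \triangleq (V_0, \ldots, V_{k-1}, U_k, \ldots, U_N), \quad 0 \le k \le N+1.
\end{align*}
With probability $1/4$, this path starts in $A$ and ends outside $A$, in which case one of its $N+1$ steps leaves $A$. By the union bound, some fixed $j$ satisfies
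\begin{align}
	\mathbb{P}\big[ W^{(j)} \in A,\ W^{(j+1)} \notin A \big] \ge \frac{1}{4(N+1)}. \label{eq:step}
\end{align}
Write $x[\xi]$ for $x$ with its $j$-th coordinate replaced by $\xi$, and let
\begin{align*}
	E &\triangleq \{ (x,\xi) : x \in A,\ x[\xi] \notin A \}, \\
	G_h(x,\xi) &\triangleq g_h(x) \, g_{j,h}(\xi).
\end{align*}
The event in \eqref{eq:step} is $(W^{(j)}, V_j) \in E$. The $N+2$ coordinates of $(W^{(j)}, V_j)$ are independent, with joint density $G_0^{1-s} G_1^s / (z_j(s) \prod_i z_i(s))$. So \eqref{eq:step} says that $\int_E G_0^{1-s} G_1^s$ is at least the right side of \eqref{eq:pivot}.

\emph{A reversal is an error under either hypothesis.} Under $G_h$, both $x$ and $x[\xi]$ have law $P_h$. Hence $\int_E G_0 \le P_0(A) \le \epsilon$ and $\int_E G_1 \le P_1(A^c) \le \epsilon$. By \eqref{eq:amgm},
\begin{align*}
	\int_E G_0^{1-s} G_1^s \le (1-s) \int_E G_0 + s \int_E G_1 \le \epsilon,
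\end{align*}
which proves \eqref{eq:pivot}.
\end{IEEEproof}

The extra factor $z_j(s)$ is the price of the resampled coordinate, and it cannot be dropped. For a single coordinate with laws $\Bern(\epsilon)$ and $\Bern(1-\epsilon)$ and $A=\{1\}$, the left side of \eqref{eq:pivot} is $\epsilon$, while $\min_s z_0(s) = 2\sqrt{\epsilon(1-\epsilon)}$. In this example the lemma gives $\epsilon \ge \epsilon(1-\epsilon)$, which is asymptotically tight as $\epsilon \to 0$.

\section{Asymptotic Optimality of a Common Belief} \label{sec:asymp}
The constant $\rho$ is an infimum over all local rules. To connect it with selfish agents, we need to know that a belief attains it.

\begin{lem} \label{lem:belief}
There are $q^* \in (0,1)$ and $s^* \in [0,1]$ such that $Z_{s^*}(\varphi_{q^*}) = \rho$.
\end{lem}
\begin{IEEEproof}
By AM--GM, $Z_s$ lies below its tangent plane, and minimizing that plane is a Bayes problem, which an LRT solves. Since LRTs are nested, a minimizing sequence has a convergent subsequence. App.~\ref{app:belief} carries out both steps.
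\end{IEEEproof}

Define the optimal risk exponent by
\begin{align*}
	\beta^* \triangleq \sup \, \limsup_{N \to \infty} \left( -\frac{1}{N} \log R_0^{(N)} \right),
\end{align*}
with the supremum taken over all sequences of systems, selfish or cooperative. The definition in \cite{SeoRV} uses a limit instead. The two agree because, as we now show, the supremum is attained by a sequence whose limit exists.

\begin{thm}[{cf.\ \cite[Thm.~2]{SeoRV}}] \label{thm:main}
There are a belief $q^* \in (0,1)$, depending on neither $N$ nor $\pi_0$, and constants $c_-, c_+ > 0$, not depending on $N$, such that the following hold for all $N \ge 1$.
\begin{enumerate}
	\item Every system has $R_0^{(N)} \ge c_- \rho^N / (N+1)$.
	\item Selfish agents with $q_0 = q_1 = \cdots = q_N = q^*$ have $R_0^{(N)} \le c_+ \rho^N$.
\end{enumerate}
Consequently, the common belief $q^*$ achieves $\beta^*$, and
\begin{align}
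	\beta^* = \max_{q} C\big( \Bern(t_0(\varphi_q)), \Bern(t_1(\varphi_q)) \big). \label{eq:exponent}
\end{align}
\end{thm}
\begin{IEEEproof}
In any system, the coordinates of $X$ are independent given $H=h$; let $g_h$ be their joint density. By \eqref{eq:support}, all coordinate densities are positive once we delete any message value that is almost surely never sent.

1) Apply Lem.~\ref{lem:pivot} to $A = \{\wh{H}_0=1\}$. If the fusion rule is randomized, include its random seed in coordinate $0$, which leaves $z_0$ unchanged. By \eqref{eq:floor}, $z_0(s) \ge \tau$ and $z_i(s) \ge \rho \ge \tau$ for $i \ge 1$. Therefore
\begin{align*}
	\max\{P_\FA, P_\MD\} \ge \frac{\tau^2 \rho^N}{4(N+1)},
\end{align*}
and we may take $c_- = \tfrac{1}{4} \tau^2 \min\{c_\FA \pi_0, c_\MD \bar{\pi}_0\}$.

2) Take $q^*$ and $s = s^*$ from Lem.~\ref{lem:belief}, which does not involve $N$ or $\pi_0$, and let $\lambda = \lambda(q^*)$. When all beliefs equal $q^*$, the fusion agent is right about the rules that the local agents use. The left side of \eqref{eq:fusion} is then the true likelihood ratio $g_1/g_0$. The equality case of \eqref{eq:bayes}, followed by \eqref{eq:amgm}, gives
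\begin{align*}
	\lambda P_\FA + P_\MD &= \int \min\{\lambda g_0, g_1\} \le \lambda^{1-s} Z_s(g_0,g_1) \\
	&= \lambda^{1-s} Z_s(f_0,f_1) \, \rho^N \le \lambda^{1-s} \rho^N .
\end{align*}
So we may take $c_+ = c_\FA \pi_0 \lambda^{-s} + c_\MD \bar{\pi}_0 \lambda^{1-s}$.

By 1), $\beta^* \le -\log \rho$. By 1) and 2), $-\frac{1}{N} \log R_0^{(N)} \to -\log \rho$ under the common belief $q^*$. Hence $\beta^* = -\log \rho$. Finally, the Chernoff information in \eqref{eq:exponent} is at most $-\log \rho$ for every $q$ by the definition of $\rho$, with equality at $q^*$ by Lem.~\ref{lem:belief}.
\end{IEEEproof}

The same exponent is optimal in the cooperative network of \cite{Tsitsiklis1988}, where the fusion agent has no signal. Indeed, 1) covers fusion rules that ignore $Y_0$, and the proof of 2) is unchanged when that coordinate is removed. This gives the remaining assertion of \cite[Thm.~2]{SeoRV}. Shared randomness independent of $(H, Y_0, \ldots, Y_N)$ does not help either, since 1) holds conditionally on it.

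Unlike \cite{SeoRV}, we have not assumed sub-Gaussian signals. For real signals that assumption is in fact no restriction: replacing each $Y_i$ by $\arctan Y_i$ makes the signals bounded, hence sub-Gaussian, and changes no likelihood ratio. A proof of the theorem as stated in \cite{SeoRV} therefore has to cope with heavy-tailed log-likelihood ratios, as ours does.

\section{Conclusion and Discussion} \label{sec:discussion}
We have proved from first principles that a common belief attains the optimal risk exponent in a star network. The simplification comes from the choice of tilt. The standard converse \cite{ShannonGB1967, Tsitsiklis1988} chooses $s$ so that the \emph{log-likelihood ratio} has mean zero, and must then show that it concentrates. This requires differentiating the log moment generating function twice, bounding the second derivative uniformly over $s$ and over local rules, and applying Chebyshev's inequality. Under the present hypotheses the uniform bound can fail. At $s=0$, the log-likelihood ratio of the decision $\mathbf{1}\{\ell > e^{-x}\}$, $x>0$, has variance at least $t_0(1-t_0)x^2$, which is unbounded in $x$ when $\log \ell$ has a heavy enough left tail. The proof in \cite{SeoRV} needs a further tail estimate to dispose of $Y_0$. Choosing $s$ so that the \emph{decision} is balanced removes all of these steps, because the size of the log-likelihood ratio never enters.

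Lem.~\ref{lem:pivot} uses neither binary messages nor identically distributed signals, so it applies as it stands to larger alphabets and heterogeneous agents. It does use independence, and it would be interesting to find a version for the feedback architectures of \cite{Tay2012}. Another question is whether a finer count of pivotal agents recovers the constant-factor comparison of \cite{PapamarcouC1993}. We have not addressed the separate problem of locating $q^*$ for a given noise law; for Gaussian noise, the maximizer in \eqref{eq:exponent} is found numerically in \cite{SeoRV}.

\appendices
\section{Proof of Thm.~\ref{thm:finite}} \label{app:finite}
Every LRT has $t_0 \le t_1$. Indeed, if its threshold is at least $1$, then $f_1 \ge f_0$ wherever it declares $1$, and otherwise $f_1 \le f_0$ wherever it declares $0$. Hence changing $\wh{H}_j$ from $0$ to $1$ cannot decrease the left side of \eqref{eq:fusion}. It follows that $\Delta_\FA$ and $\Delta_\MD$ are the probabilities, under $H=0$ and $H=1$, of the event that this change moves $\wh{H}_0$ from $0$ to $1$. As $\Delta_\MD \ne 0$, mutual absolute continuity makes both positive, so $\tilde{q} \in (0,1)$.

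If agent $j$ uses a rule $\varphi$ and all other agents keep theirs, conditioning on $\wh{H}_j$ gives
\begin{align*}
	R_0^{(N)} &= c_\FA \pi_0 \big[ p_\FA(0) + \Delta_\FA \, t_0(\varphi) \big] \\
	&\quad + c_\MD \bar{\pi}_0 \big[ p_\MD(1) + \Delta_\MD (1-t_1(\varphi)) \big],
\end{align*}
where only $t_0$ and $t_1$ depend on $\varphi$. By \eqref{eq:bayes}, the minimizing rules are exactly the LRTs with threshold $c_\FA \pi_0 \Delta_\FA / (c_\MD \bar{\pi}_0 \Delta_\MD) = \lambda(\tilde{q})$. One of them is $\varphi_{\tilde{q}}$, and $\varphi_{q_j}$ does at least as well by assumption. So $\varphi_{q_j}$ and $\varphi_{\tilde{q}}$ agree almost everywhere outside $\{\ell = \lambda(\tilde{q})\}$. They disagree wherever $\ell$ lies strictly between their thresholds, so that event has probability zero.

\section{Proof of Lem.~\ref{lem:belief}} \label{app:belief}
We first show that for every local rule $\varphi$ and every $s \in [0,1]$,
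\begin{align}
	Z_s(\varphi_q) \le Z_s(\varphi) \quad \text{for some } q \in (0,1). \label{eq:improve}
\end{align}
If $Z_s(\varphi)=1$, any $q$ will do. Otherwise $0<s<1$ and $t_0 \ne t_1$, where $t_h = t_h(\varphi)$. Replacing $\varphi$ by $1-\varphi$ does not change $Z_s$, so by \eqref{eq:support} we may assume $0<t_0<t_1<1$. Put
\begin{align*}
	u \triangleq \frac{t_1}{t_0} > v \triangleq \frac{1-t_1}{1-t_0} > 0.
\end{align*}
For $k>0$, applying \eqref{eq:amgm} to $k^s x$ and $k^{s-1} y$ gives
\begin{align*}
	x^{1-s} y^s \le (1-s) k^s x + s k^{s-1} y,
\end{align*}
with equality when $y=kx$. For any local rule $\psi$, use $k=u$ on the first term of $Z_s(\psi)$ and $k=v$ on the second. This yields
\begin{align}
	Z_s(\psi) \le K + w_0 t_0(\psi) + w_1 (1-t_1(\psi)), \label{eq:tangent}
\end{align}
with equality at $\psi=\varphi$, where $K = (1-s)v^s + s u^{s-1}$ and
\begin{align*}
	w_0 = (1-s)(u^s - v^s) > 0, \quad w_1 = s(v^{s-1} - u^{s-1}) > 0.
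\end{align*}
By \eqref{eq:bayes}, the right side of \eqref{eq:tangent} is minimized by $\psi = \varphi_q$ with $\lambda(q) = w_0/w_1$. This proves \eqref{eq:improve}.

By \eqref{eq:improve}, there are pairs $(q_n, s_n)$ with $Z_{s_n}(\varphi_{q_n}) \to \rho$. Pass to a subsequence along which $s_n \to s^*$ and $q_n$ is monotone. The functions $\varphi_{q_n}$ are then monotone in $n$, so they converge pointwise to a local rule $\varphi$, and $t_h(\varphi_{q_n}) \to t_h(\varphi)$ by dominated convergence. The map $(x,y,s) \mapsto x^{1-s} y^s$ is continuous where $x,y>0$, and by \eqref{eq:amgm} also where $x=y=0$. By \eqref{eq:support}, these are the only cases that occur in $Z_{s^*}(\varphi)$, so $Z_{s^*}(\varphi) = \rho$. One more use of \eqref{eq:improve} gives $q^* \in (0,1)$ with $Z_{s^*}(\varphi_{q^*}) \le \rho$, and equality holds by the definition of $\rho$.

\end{document}
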